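\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{asu}{Assumption}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\st}{\xrightarrow{st}}
\DeclareMathOperator{\re}{Re}

\title{A Sharp Activity Boundary for Debiased Kernel Estimation\\
of Spot Volatility under Stable-Like Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
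We estimate the spot variance of an It\^o semimartingale from $n$ equally spaced, noise-free observations. The variance is itself an It\^o semimartingale. The small jumps of the price are stable-like of index $Y\in(0,2)$, possibly asymmetric, with an intensity that does not degenerate at the estimation time. Boniece, Figueroa-L\'opez and Zhou obtained the jump-free central limit theorem, at rate $n^{1/4}$, for $Y<20/11$ when the jump scale is a continuous It\^o process. We allow the intensity to be the sum of an It\^o semimartingale and a process with $h$-H\"older paths, where $h=0$ means only predictable and locally bounded. We construct one kernel estimator, which uses neither $Y$ nor $h$, that satisfies the same limit theorem whenever $Y<(20+16h)/(11+4h)$. This covers every $Y<2$ in their model, and it covers $Y<20/11$ with no time regularity of the intensity. The condition is also necessary for any estimator to satisfy the theorem throughout the class. At and beyond the boundary, the best attainable error is of order $n^{-(1+h)(4-Y)/(7Y-4)}$. The upper bound there uses $Y$ and $h$, and the lower bound holds for one fixed process along a subsequence of sample sizes.
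\end{abstract}

\noindent\textbf{Keywords:} high-frequency data, spot volatility, infinite variation jumps, empirical characteristic function, lower bounds.

\section{Introduction}

The spot variance $c_\tau$ measures the diffusive fluctuations of an asset price at a single instant $\tau$, and its estimates are the input of many other high-frequency procedures; see \cite{JP,AJ}. Let the log-price $X$ be an It\^o semimartingale observed at the times $i/n$, $i=0,\dots,n$, and let $c$ also be an It\^o semimartingale. If $X$ is continuous, a kernel average $\hat c_n$ of about $m_n\sim\theta\sqrt n$ rescaled squared increments satisfies
\begin{equation}\label{CLT}
\sqrt{m_n}\,(\hat c_n-c_\tau)\st Z_1+\theta Z_2 .
\end{equation}
Here $Z_1$ and $Z_2$ are conditionally independent Gaussian variables, which account for the sampling error and for the movement of $c$ inside the window \cite{FW}. We call \eqref{CLT} the \emph{jump-free CLT}. Its rate $n^{1/4}$ is optimal.

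Jumps of infinite variation make \eqref{CLT} hard to preserve, because their small increments resemble additional variance. The difficulty grows with the jump activity index $Y\in(0,2)$, for which estimates from liquid stocks reach values close to $1.8$ \cite{AJ09}.

One line of work truncates the increments. It first gave \eqref{CLT} for $Y<4/3$; see \cite[Theorem~13.3.3]{JP} and \cite{FW}. Boniece, Figueroa-L\'opez and Zhou \cite{BFZ} adapted the debiasing method of \cite{BFH} to spot estimation. They consider a jump part $\int\chi\,dJ$, where $J$ is a possibly asymmetric L\'evy process of tempered stable type and $\chi$ is a continuous It\^o process. Their main result \cite[Theorem~3.6]{BFZ} gives \eqref{CLT} for $Y<20/11$, after two debiasing steps and with a threshold whose admissible range depends on $Y$. For larger $Y$ they obtain only slower rates, and they do not expect $20/11$ to be optimal.

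A second line of work uses the empirical characteristic function, following Jacod and Todorov \cite{JT}. For symmetric stable jumps, Liu, Liu and Liu \cite{LLL} proved a spot CLT for all $Y<2$, at a rate slower than $n^{1/4}$. For symmetric stable-like jumps, Liu, Liu, Yang and Zhou \cite[Proposition~1]{LLYZ} reached the rate $n^{1/4}$. Their limit has a larger variance than \eqref{CLT}, and its centering contains an unobservable bias, which is negligible for $Y<3/2$. All of these works on stable-like jumps assume that the jump scale has the time regularity of an It\^o semimartingale.

This leaves the following question: \emph{for which $Y$ can \eqref{CLT} be achieved, and what does the answer depend on?} We show that it depends on the time regularity of the jump intensity, and we determine it exactly on the H\"older scale. Suppose that the jumps are stable-like, and that their intensity is nondegenerate at $\tau$ and is the sum of an It\^o semimartingale and a process with $h$-H\"older paths. Section~\ref{S2} gives the precise conditions. Put
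\begin{equation}\label{Yh}
Y_h:=\frac{20+16h}{11+4h},\qquad r=r(Y,h):=\frac{(1+h)(4-Y)}{7Y-4}.
\end{equation}
Then $Y_0=20/11$ and $Y_{1/4}=2$. For $Y>1$, we have $r>1/4$ exactly when $Y<Y_h$.

We first construct an estimator that satisfies \eqref{CLT} for all $Y<2\wedge Y_h$, without knowledge of $Y$ or $h$. In the model of \cite{BFZ} this is the full range $0<Y<2$. Their range $Y<20/11$ is reached with no time regularity of the intensity at all. We then show that, for $Y\ge Y_h$, no estimator satisfies \eqref{CLT} throughout the class, and that the optimal error is of order $n^{-r}$. Thus $20/11$ is not a barrier under the assumptions of \cite{BFZ}, but it is the true boundary for predictable intensities. Table~\ref{tab} collects these results.

\begin{table}[ht]
\centering
\caption{Optimal error under Assumptions \ref{A1}--\ref{A3}. The fourth column states whether some estimator satisfies \eqref{CLT}, for a given $\theta>0$, for every process in the class.}\label{tab}
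\begin{tabular}{lllll}
\toprule
Regularity & Jump activity & Optimal error & Jump-free CLT & Statement\\
\midrule
$h\ge1/4$ & $0<Y<2$ & $n^{-1/4}$ & Yes & Theorem \ref{main}\\
$0\le h<1/4$ & $0<Y<Y_h$ & $n^{-1/4}$ & Yes & Theorem \ref{main}\\
$0\le h<1/4$ & $Y=Y_h$ & $n^{-1/4}$ & No & Theorem \ref{sharp}\\
$0\le h<1/4$ & $Y_h<Y<2$ & $n^{-r}$ & No & Theorem \ref{sharp}\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients come from earlier work. The log-modulus of the empirical characteristic function was used for volatility estimation by Jacod and Reiss \cite{JR}. Removing the jump bias by comparing frequencies is due to \cite{JT}, and our correction is a Richardson extrapolation that extends their step. The new point in the upper bounds is an expansion showing that an irregular intensity adds only a polynomial to the bias, up to a remainder that can be quantified.

Hiding a change of variance by matching characteristic functions also goes back to \cite{JR}, and conditioning on the volatility path in a lower bound goes back to Hoffmann \cite{Ho}. The work closest to our lower bound is that of Y.~Liu \cite{Liu}. It shows that a jump compensator reacting to the price inside a sampling interval can imitate Gaussian variance, and it derives rates for volatility of volatility, leverage and integrated volatility over classes in which the shape of the L\'evy measure is free. We use the same type of feedback. In our construction, however, the L\'evy measure is exactly stable at every instant, only one H\"older scalar may react, and the process does not depend on $n$.

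Section~\ref{S2} describes the model. Section~\ref{S3} gives the estimator and its CLT, and Section~\ref{S4} shows that the boundary is sharp. The theorems are proved in Appendix~\ref{ApA}, and the supporting results in Appendix~\ref{ApB}.

\section{Setting and background}\label{S2}

On a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\PP)$ satisfying the usual conditions, let
\begin{equation}\label{model}
X_t=X_0+\int_0^t\mu_s\,ds+\int_0^t\sqrt{c_s}\,dW_s+\int_0^t\!\!\int_{|x|\le1}x\,(\mathfrak m-\mathfrak n)(ds,dx)+\int_0^t\!\!\int_{|x|>1}x\,\mathfrak m(ds,dx).
\end{equation}
Here $W$ is a Brownian motion, $\mathfrak m$ is the jump measure of $X$, and $\mathfrak n(ds,dx)=F_s(dx)\,ds$ is its compensator. We fix $\tau\in(0,1)$. In the assumptions below, $\Lambda$ is a locally bounded adapted process.

\begin{asu}\label{A1}
The nonnegative process $c$ satisfies
\[
c_t=c_0+\int_0^t\tilde\mu_s\,ds+\int_0^t\tilde\sigma_s\,dB_s+\int_0^t\!\!\int\tilde\delta(s,x)\,\bar{\mathfrak p}(ds,dx),
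\]
where $B$ is a Brownian motion with $d\langle W,B\rangle_t=\rho_t\,dt$, and $\bar{\mathfrak p}$ is a compensated Poisson measure with intensity $ds\otimes\mathfrak l(dx)$. The process $\tilde\sigma$ is adapted, c\`adl\`ag and a.s.\ continuous at $\tau$. The process $\rho$ is progressive, takes values in $[-1,1]$, and has one-sided limits at $\tau$. Finally, $|\mu_t|+|\tilde\mu_t|+|\tilde\sigma_{t-}|\le\Lambda_t$, and $|\tilde\delta(t,x)|\le\Lambda_tH(x)$ for some $H\in L^2(\mathfrak l)$.
\end{asu}

For a L\'evy measure $F$, write $\Psi(F,u):=\int(1-e^{\ii ux}+\ii ux\one_{\{|x|\le1\}})F(dx)$.

\begin{asu}\label{A2}
Let $Y\in(0,2)$ and $h\in[0,1/2]$. There is a process $A=(A^+,A^-)$ with values in $[0,\infty)^2$ such that the following hold.
\begin{enumerate}
\item With $F^0_t(dx):=(A_t^+\one_{\{x>0\}}+A_t^-\one_{\{x<0\}})|x|^{-1-Y}dx$, we have, for almost every $t$,
\[
|\Psi(F_t,u)-\Psi(F^0_t,u)|\le\Lambda_t\,u^{4/3},\qquad u\ge1 .
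\]
\item $A=A'+A''$, where $A''$ is an It\^o semimartingale with locally bounded characteristics, and $A'$ is predictable with $|A'_t|\le\Lambda_t$ and $|A'_t-A'_s|\le\Lambda_t(t-s)^h$ for $s<t$.
\item If $Y>4/3$, then $\liminf_{t\to\tau}(A_t^++A_t^-)>0$ a.s.
\end{enumerate}
\end{asu}

\begin{remark}
Point 1 holds if $\int(|x|^{4/3}\wedge1)|F_t-F_t^0|(dx)$ is locally bounded. For $h=0$, point 2 allows any locally bounded predictable intensity. We impose neither symmetry of the jumps nor independence between the driving processes.
\end{remark}

We call the model \emph{bounded} if $\Lambda$, $c$, $A''$ and the characteristics of $A''$ are bounded by a constant. In that case,
\begin{equation}\label{L2}
\EE\big[|c_t-c_s|^2+|A''_t-A''_s|^2\,\big|\,\mathcal F_s\big]\le C(t-s),\qquad s\le t .
\end{equation}

We observe $X$ at $t_i=i\Delta_n$, $i=0,\dots,n$, where $\Delta_n=1/n$. For $m>0$, $b:=m\Delta_n$ and a kernel $K$, define
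\begin{equation}\label{est}
\begin{gathered}
w_i:=\frac{\int_{t_{i-1}}^{t_i}K((t-\tau)/b)\,dt}{\int_0^1K((t-\tau)/b)\,dt},\qquad
\hat\varphi_n(m,u):=\sum_{i=1}^nw_ie^{\ii u\Delta_iX},\\
\hat c_n(m,u):=-\frac{2}{\Delta_nu^2}\log\big(|\hat\varphi_n(m,u)|\vee\Delta_n\big).
\end{gathered}
\end{equation}
The frequency $u$ plays the role of an inverse truncation level.

\begin{asu}\label{A3}
$K$ is measurable, bounded and nonnegative, $\int K=1$, and $\int|x|K(x)\,dx<\infty$.
\end{asu}

Let $L(x):=\int_x^\infty K$ for $x\ge0$ and $L(x):=-\int_{-\infty}^xK$ for $x<0$. The limit variables in \eqref{CLT} are
\[
Z_1:=\sqrt2\,c_\tau\|K\|_2\,U_1,\qquad Z_2:=\tilde\sigma_\tau\|L\|_2\,U_2,
\]
where $U_1,U_2$ are independent standard normal variables, independent of $\mathcal F$.

\medskip\noindent\textbf{Notation:} We write $\Delta=\Delta_n$, $\Delta_iX=X_{t_i}-X_{t_{i-1}}$ and $\EE_{i-1}=\EE[\,\cdot\,|\mathcal F_{t_{i-1}}]$. The symbol $\st$ denotes stable convergence in law. The letter $C$ denotes a constant that may change from line to line, and $O(\cdot)$ without a subscript denotes a bound with a nonrandom constant.

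\section{Main results}\label{S3}

Put $y:=Y\vee\frac43$. Set $a_t:=0$ if $Y\le4/3$, and otherwise
\[
a_t:=-\Gamma(-Y)\big(A_t^+e^{-\ii\pi Y/2}+A_t^-e^{\ii\pi Y/2}\big),\quad\text{so that}\quad \re a_t=\Gamma(-Y)\,|\cos(\pi Y/2)|\,(A_t^++A_t^-).
\]
In a bounded model, the usual formula for a stable exponent gives
\begin{equation}\label{symbol}
\psi_t(u):=-\ii u\mu_t+\tfrac12c_tu^2+\Psi(F_t,u)=\tfrac12c_tu^2+a_tu^y+O(u^{4/3}),\qquad u\ge1 .
\end{equation}
Define
\[
\bar c_n:=\sum_iw_ic_{t_{i-1}},\qquad
\xi_n:=\sum_iw_ic_{t_{i-1}}\Big(\frac{(\Delta_iW)^2}{\Delta}-1\Big),\qquad
E_n(q):=\sum_iw_ie^{-qa_{t_{i-1}}} .
\]
The sum $\bar c_n+\xi_n$ is what a kernel estimator would measure in the absence of jumps. The following expansion, proved in Section~\ref{PfProp}, is the basis of all our upper bounds.

\begin{proposition}\label{prop}
Suppose that Assumptions \ref{A1}--\ref{A3} hold in a bounded model, that $m=m_n\to\infty$, and that $b=m\Delta\to0$. There are real random variables $\beta_{n,0},\dots,\beta_{n,3}$, with $|\beta_{n,k}|\le C\Delta^h$, that have the following property. For every deterministic sequence $u=u_n\ge1$ such that $z:=u\sqrt\Delta\to0$, and with $q:=\Delta u^y$,
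\begin{equation}\label{exp}
\hat c_n(m,u)=\bar c_n+\xi_n-\frac{2}{z^2}\log|E_n(q)|+u^{y-2}\sum_{k=0}^3\beta_{n,k}z^k+O_P\big(\eta_n(m,u)\big),
\end{equation}
where
\begin{equation}\label{eta}
\eta_n(m,u):=\frac{z}{\sqrt m}+\frac{1}{\sqrt{m\Delta u^{4-y}}}+\frac1m+\sqrt b\,z^2+u^{-2/3}+\Delta^hu^{y-2}(z^4+q).
\end{equation}
The $\beta_{n,k}$ vanish if $Y\le4/3$. Moreover,
\begin{equation}\label{alpha}
\alpha_n:=\beta_{n,0}+2\sum_iw_i\re a_{t_{i-1}}=2\sum_i\frac{w_i}{\Delta}\int_{t_{i-1}}^{t_i}\re a_s\,ds+o_P(1).
\end{equation}
\end{proposition}

Two terms in \eqref{eta} explain the boundary. The second term is the sampling noise of the jumps, and it is $o(m^{-1/2})$ only if $u\gg n^{1/(4-Y)}$. The last term contains $\Delta^{1+h}u^{2Y-2}$, a bias whose dependence on $u$ has no known form, and it must be $o(n^{-1/4})$. These two requirements are compatible exactly when $Y<Y_h$.

When $b=O(\sqrt\Delta)$, the explicit bias in \eqref{exp} reduces to a combination of the four powers $u^{y-2+k}$, $0\le k\le3$. We remove them in one step. Let
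\[
Q_\lambda(x):=\prod_{k=0}^3(x-2^k\lambda)=\sum_{j=0}^4Q_{\lambda,j}\,x^j .
\]
For $f=(f_0,\dots,f_5)\in\R^6$ and $\varepsilon\in(0,1/3]$, let $\hat\lambda$ be the smallest minimizer over $[2^{-2/3},1-\varepsilon]$ of $|G_f(\lambda)|$, and set
\begin{equation}\label{T}
G_f(\lambda):=\sum_{j=0}^4Q_{\lambda,j}(f_{j+1}-f_j),\qquad
T_\varepsilon(f):=\frac{1}{Q_{\hat\lambda}(1)}\sum_{j=0}^4Q_{\hat\lambda,j}f_j .
\end{equation}
With only the factor $k=0$ in $Q_\lambda$, and no constraint on $\lambda$, this is the debiasing step of \cite{JT,BFZ}.

The frequency is chosen from the data. With $u^\circ:=n^{2/5}$, let
\begin{equation}\label{pilot}
D_n:=\hat c_n(\sqrt n,u^\circ)-\hat c_n(\sqrt n,2u^\circ),\qquad
\hat Y_n:=2\wedge\Big(2+\frac{\log(|D_n|\vee n^{-1/5})}{\log u^\circ}\Big),
\end{equation}
and let $\hat u_n$ be the smallest power of $2$ that is at least $n^{1/(4-\hat Y_n)}\log n$. Choose $\varepsilon_n\in(0,1/3]$ such that
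\begin{equation}\label{eps}
\varepsilon_n\to0,\qquad\varepsilon_n\,(\sqrt{m_n}\wedge\log n)\to\infty .
\end{equation}
Our estimator is
\begin{equation}\label{final}
\tilde c_n:=T_{\varepsilon_n}\big(\hat c_n(m_n,\hat u_n),\,\hat c_n(m_n,2\hat u_n),\dots,\hat c_n(m_n,2^5\hat u_n)\big).
\end{equation}
It involves neither $Y$ nor $h$. The next theorem is proved in Section~\ref{PfMain}.

\begin{theorem}\label{main}
Suppose that Assumptions \ref{A1}--\ref{A3} hold with $Y<Y_h$. Let $m_n\to\infty$ with $m_n\sqrt{\Delta_n}\to\theta\in[0,\infty)$, and let $\varepsilon_n$ satisfy \eqref{eps}. Then
\[
\Big(\sqrt{m_n}\,(\tilde c_n-\bar c_n),\ \frac{\bar c_n-c_\tau}{\sqrt{m_n\Delta_n}}\Big)\st(Z_1,Z_2).
\]
In particular, $\sqrt{m_n}\,(\tilde c_n-c_\tau)\st Z_1+\theta Z_2$.
\end{theorem}

We now specialize to the model of \cite[Assumption~1]{BFZ}. There, $X$ is the sum of a drift, a Brownian integral, a jump process of finite variation, and $\int\chi\,dJ$. The process $\chi$ is a continuous It\^o process with locally bounded coefficients, and $\chi_\tau\ne0$ a.s. The L\'evy density of $J$ is $(C_+\one_{\{x>0\}}+C_-\one_{\{x<0\}})\mathsf q(x)|x|^{-1-Y}$, where $C_\pm>0$, $\mathsf q$ is bounded, and $\int_0^1|\mathsf q(\pm x)-1\mp a_\pm x|\,x^{-1-Y}dx<\infty$ for some constants $a_\pm$. The variance $c$ is strictly positive and has the dynamics of Assumption~\ref{A1}.

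\begin{corollary}\label{cor}
In the model of \cite{BFZ}, and with $K$, $m_n$ and $\varepsilon_n$ as in Theorem~\ref{main}, the conclusions of that theorem hold for every $Y\in(0,2)$.
\end{corollary}

The verification is in Section~\ref{PfCor}. The value $Y=1$, which is excluded in \cite{BFZ}, needs no separate treatment.

\begin{remark}
The limit is the one in \cite[Theorem~3.6]{BFZ}, so the wider range of $Y$ costs nothing in asymptotic variance. If $\theta=0$ and $c_\tau>0$, then $\sqrt{m_n}(\tilde c_n-c_\tau)/(\sqrt2\|K\|_2\tilde c_n)$ is asymptotically standard normal. Under the assumptions of Theorem~\ref{main}, this gives confidence intervals at any rate slower than $n^{1/4}$.
\end{remark}

\begin{remark}
Our results concern the estimator \eqref{final}, and we make no claim about the truncated estimators of \cite{BFZ} when $Y\ge20/11$. The tuning in \eqref{pilot} is designed for the asymptotic argument. We have not studied its finite-sample performance, and we do not treat microstructure noise.
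\end{remark}

\section{Sharpness of the activity boundary}\label{S4}

Let $0\le h<1/4$ and $Y_h\le Y<2$, so that $r\le1/4$. In this regime we use a wider window and a correction that depends on $Y$ and $h$. Put $N:=1+\lceil2h/(2-Y)\rceil$ and
\[
\mathcal S:=\{Y-2+k:0\le k\le3\}\cup\{lY-2:2\le l\le N\}.
\]
Since $0\notin\mathcal S$, we may define coefficients $\varpi_j$ and an estimator $\check c_n$ by
\begin{equation}\label{slow}
\sum_j\varpi_jx^j:=\prod_{s\in\mathcal S}\frac{x-2^s}{1-2^s},\qquad
\check c_n:=\sum_j\varpi_j\,\hat c_n\big(n^{1-2r},\,2^jn^{4r/(4-Y)}\big).
\end{equation}

\begin{theorem}\label{sharp}
Let $0\le h<1/4$ and $Y_h\le Y<2$.
\begin{enumerate}
\item[(a)] Under Assumptions \ref{A1}--\ref{A3}, $\check c_n-c_\tau=O_P(n^{-r})$.
\item[(b)] There is an absolute constant $\pi_*>0$ with the following property. For every $M>0$, there is a process $X$ satisfying Assumptions \ref{A1} and \ref{A2} such that
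\[
\limsup_{n\to\infty}\ \inf_{\hat c}\ \PP\big(|\hat c(X_{t_0},\dots,X_{t_n})-c_\tau|\ge Mn^{-r}\big)\ge\pi_* ,
\]
where the infimum is over all measurable functions. One can take $X=\int\sqrt c\,dW+\int\chi\,dJ$, where $J$ is symmetric $Y$-stable, $\chi$ is bounded and bounded away from zero, and $W$, $B$ and $(J,\chi)$ are independent. The processes $c$ and $\tilde\sigma$ do not depend on $M$.
\end{enumerate}
\end{theorem}

Part (b) applies even to estimators that know the law of $X$. If $Y>20/11$, we may take $h>0$ small, and then $\chi$ is continuous. The counterexample then lies outside the model of \cite{BFZ} only because $\chi$ is not an It\^o process.

\begin{corollary}\label{iff}
Fix $Y\in(0,2)$, $h\in[0,1/2]$, a kernel as in Assumption~\ref{A3}, and $m_n\sim\theta\sqrt n$ with $\theta\in(0,\infty)$. Some sequence of estimators satisfies \eqref{CLT} for every process obeying Assumptions \ref{A1} and \ref{A2} if and only if $Y<Y_h$.
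\end{corollary}

\begin{remark}\label{quarter}
For completeness, Section~\ref{PfLower} also shows that, for every $Y$ and $h$, the bound in (b) holds with $r$ replaced by $1/4$ when $M$ is small enough. This is the classical lower bound, which does not involve the jumps.
\end{remark}

The lower bound rests on the next lemma, proved in Section~\ref{PfFake}. Let $S,S'$ be independent, each with characteristic function $e^{-|u|^Y}$. Let $\epsilon\in(0,1/2]$, let $\gamma:\R\to[-1,1]$ be measurable, and let $\varsigma\in\{-1,1\}$ satisfy $\EE[\varsigma\,|\,S,S']=\gamma(S)$. We denote by $\nu_{\epsilon,\gamma}$ the law of
\[
S+(1+\epsilon\varsigma)^{1/Y}S' .
\]
This is an increment whose second half has its intensity raised or lowered in response to the first half. We write $\mathsf H^2$ for the squared Hellinger distance $\int(\sqrt{p_1}-\sqrt{p_2})^2$ between two densities.

\begin{lemma}\label{fake}
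Let $1<Y<2$. There are constants $\kappa,C>0$, depending only on $Y$, with the following property. If $\epsilon\in(0,1/2]$, $V\ge1$ and $0\le d\le\kappa\epsilon V^{2-2Y}$, then some $\gamma$ satisfies
\[
\mathsf H^2\big(\nu_{\epsilon,\gamma},\ \nu_{\epsilon,0}*\mathcal N(0,d)\big)\le Cd^2V^{Y-4}.
\]
\end{lemma}

\appendix

\section{Main proofs}\label{ApA}

For the upper bounds it suffices to treat bounded models, by the usual localization \cite[Section~4.4.1]{JP}. Specifically, stop the coefficients at a localizing time $T$. Compose $c$ and the components of $A''$ with a smooth, increasing, bounded function that equals the identity on a large interval. After $T$, continue $X$, on an extension, with the resulting variance and with stable jumps of the resulting frozen intensities. The new model is bounded and agrees with the original one on $\{T>1\}$, an event of probability arbitrarily close to one. The continuity of $\tilde\sigma$ at $\tau$ and point 3 of Assumption~\ref{A2} are inherited on this event, and statements that use them are understood in restriction to it.

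If $m\to\infty$ and $b\to0$, Assumption~\ref{A3} gives
\begin{equation}\label{weights}
\sum_iw_i=1,\qquad\max_iw_i\le\frac Cm,\qquad\sum_iw_i|t_{i-1}-\tau|\le Cb,\qquad m\sum_iw_i^2\to\|K\|_2^2 .
\end{equation}
The last limit holds because the averages of $K$ over cells of length $1/m$ converge to $K$ in $L^2$.

We need two auxiliary results, proved in Sections \ref{PfOracle} and \ref{PfExtra}. The first is a form of the jump-free CLT (compare \cite{FW,BFZ}).

\begin{lemma}\label{oracle}
In a bounded model, if $m\to\infty$ and $b\to0$, then $\big(\sqrt m\,\xi_n,\ b^{-1/2}(\bar c_n-c_\tau)\big)\st(Z_1,Z_2)$.
\end{lemma}

\begin{lemma}\label{extra}
Let $\lambda_0\in[2^{-2/3},1)$. There are constants $\kappa_0,C>0$, depending only on $\lambda_0$, with the following property. Suppose that $0<\varepsilon\le\frac13\wedge(1-\lambda_0)$ and
\[
f_j=x+\sum_{k=0}^3p_k(2^k\lambda_0)^j+e_j\quad(0\le j\le5),\qquad\max_{1\le k\le3}|p_k|\le\kappa_0|p_0| .
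\]
Then $|T_\varepsilon(f)-x|\le C\varepsilon^{-1}\max_j|e_j|$.
\end{lemma}

\subsection{Proof of Theorem \ref{main}}\label{PfMain}

Put $\bar Y:=Y\vee\frac32$. Then $y\le\bar Y<2\wedge Y_h$.

\medskip\noindent\textbf{a) The expansion for $b=O(\sqrt\Delta)$.} Let $\bar a:=\sum_iw_ia_{t_{i-1}}$. By Assumption~\ref{A2}, \eqref{L2}, \eqref{weights} and Jensen's inequality,
\[
\sum_iw_i|a_{t_{i-1}}-\bar a|^2\le\sum_iw_i|a_{t_{i-1}}-a_\tau|^2=O_P(b^{2h}+b)=O_P(\Delta^h).
\]
Hence $E_n(q)=e^{-q\bar a}(1+O_P(q^2\Delta^h))$. Since $q/z^2=u^{y-2}$, Proposition~\ref{prop} becomes
\begin{equation}\label{exp2}
\hat c_n(m,u)=\bar c_n+\xi_n+u^{y-2}\Big(\alpha_n+\sum_{k=1}^3\beta_{n,k}z^k\Big)+O_P(\eta_n(m,u)).
\end{equation}
If $Y\le4/3$, the bracket vanishes. If $Y>4/3$, then $\alpha_n$ is bounded, and $1/\alpha_n=O_P(1)$ by \eqref{alpha}, \eqref{weights} and point 3 of Assumption~\ref{A2}.

\medskip\noindent\textbf{b) The frequency.} Take $m=\sqrt n$ and $u=u^\circ$, so that $z=n^{-1/10}$. The six terms of \eqref{eta} are
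\[
n^{-7/20},\quad u^{y-2}n^{1/4-y/5},\quad n^{-1/2},\quad n^{-9/20},\quad n^{-4/15},\quad o(u^{y-2}).
\]
Because $y>5/4$ and $u^{\bar Y-2}\ge n^{-1/5}$, each of them is $o(u^{\bar Y-2})$. The same holds at the frequency $2u^\circ$. By \eqref{exp2},
\[
D_n=(1-2^{y-2})\,\alpha_n\,(u^\circ)^{y-2}+o_P\big((u^\circ)^{\bar Y-2}\big).
\]
For $Y<3/2$, this is $o_P(n^{-1/5})$, and $n^{-1/5}=(u^\circ)^{\bar Y-2}$. For $Y\ge3/2$, we use the bounds on $\alpha_n$ from part a). In both cases, the ratio of $|D_n|\vee n^{-1/5}$ to $(u^\circ)^{\bar Y-2}$ and its inverse are $O_P(1)$. Therefore $(\hat Y_n-\bar Y)\log n=O_P(1)$.

It follows that the integer $\log_2\hat u_n-\lceil\log_2(n^{1/(4-\bar Y)}\log n)\rceil$ is tight. With probability arbitrarily close to one, $\hat u_n$ thus equals one of finitely many deterministic sequences satisfying
\begin{equation}\label{udet}
u_n\asymp n^{1/(4-\bar Y)}\log n .
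\end{equation}
It therefore suffices to prove that
\begin{equation}\label{equiv}
\sqrt{m_n}\,(\tilde c_n-\bar c_n-\xi_n)=o_P(1)
\end{equation}
when $\hat u_n$ is replaced by such a sequence. Indeed, \eqref{equiv} and Lemma~\ref{oracle} give the theorem, because $\sqrt{m_nb}=m_n\sqrt\Delta\to\theta$.

\medskip\noindent\textbf{c) The debiasing step.} Let $u=u_n$ satisfy \eqref{udet}, and let $m=m_n$. We bound the six terms of $\sqrt m\,\eta_n(m,u)$. The first and fourth are $O(z)$, which is polynomially small because $\bar Y<2$. The second is $O(1/\log n)$ because $y\le\bar Y$. The third is $m^{-1/2}$. The fifth is $O(n^{1/4-4/15})$. Since $q\le\Delta u^{\bar Y}=O(z^4)$, the last is
\[
O\big(n^{1/4}\Delta^{2+h}u^{2+\bar Y}\big)=n^{\frac{2+\bar Y}{4-\bar Y}-\frac74-h+o(1)} .
\]
The exponent $\frac{2+\bar Y}{4-\bar Y}-\frac74-h$ is negative exactly when $(11+4h)\bar Y<20+16h$, which holds by assumption. Consequently, for $0\le j\le5$,
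\[
\sqrt m\,\eta_n(m,2^ju)=O\big(1/\log n+m^{-1/2}\big)=o(\varepsilon_n).
\]
By \eqref{exp2}, the values $f_j=\hat c_n(m,2^ju)$ have the form required in Lemma~\ref{extra}, with
\[
x=\bar c_n+\xi_n,\quad\lambda_0=2^{y-2},\quad p_0=\alpha_nu^{y-2},\quad p_k=\beta_{n,k}u^{y-2}z^k\ (k\ge1),\quad e_j=o_P(\varepsilon_n/\sqrt m).
\]
If $Y\le4/3$, all the $p_k$ vanish. Otherwise, $p_k/p_0=O_P(z)$ for $k\ge1$. The hypotheses of the lemma thus hold with probability tending to one, and \eqref{equiv} follows. \qed

\subsection{Proof of Theorem \ref{sharp}(a)}

Here $y=Y$. Put $\delta:=n^{-r}\ge n^{-1/4}$. The choices in \eqref{slow} are $b=\delta^2$ and $u=\delta^{-4/(4-Y)}$. Hence $m^{-1/2}\le\delta$ and $\Delta u^{4-Y}\le1$, so that $z\to0$ and $z^4\le q$.

The first, third and fourth terms of \eqref{eta} are $O(\delta)$, and the second equals $\delta$. The fifth is $\delta^{8/(12-3Y)}\le\delta$. The last is at most
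\[
2\Delta^{1+h}u^{2Y-2}=2\delta^{(7Y-4)/(4-Y)}\,\delta^{-(8Y-8)/(4-Y)}=2\delta .
\]
Thus $\eta_n(m,2^ju)=O(\delta)$ for each fixed $j$. By Lemma~\ref{oracle}, we also have $\bar c_n+\xi_n-c_\tau=O_P(\delta)$.

Since $a$ is bounded, $E_n$ is entire and satisfies $|E_n-1|\le1/2$ on a fixed complex disc about $0$. By Cauchy's estimates, for small real $q$,
\[
-2\log|E_n(q)|=\sum_{l=1}^N\beta'_{n,l}\,q^l+O(q^{N+1}),
\]
where the $\beta'_{n,l}$ do not depend on $q$. As $q\le\Delta^{1-Y/2}$, the choice of $N$ gives $q^{N-1}\le\Delta^h$. Therefore $z^{-2}q^{N+1}\le\Delta^hu^{Y-2}q=\delta$. Also, $z^{-2}q^l=\Delta^{l-1}u^{lY-2}$. Proposition~\ref{prop} now yields
\[
\hat c_n(m,2^ju)=c_\tau+\sum_{s\in\mathcal S}p_{n,s}2^{js}+O_P(\delta),
\]
with coefficients $p_{n,s}$ that do not depend on $j$. The claim follows because $\sum_j\varpi_j=1$ and $\sum_j\varpi_j2^{js}=0$ for $s\in\mathcal S$. \qed

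\subsection{Proof of Theorem \ref{sharp}(b) and Corollary \ref{iff}}\label{PfLower}

\noindent\textbf{a) Parameters at a given sample size.} Fix $M>0$, and let $R\ge1$ be a constant to be chosen. Put
\[
\delta_n:=2Mn^{-r},\qquad f_n(t):=\big(\delta_n-|t-\tau|/\delta_n\big)\vee0,\qquad\epsilon_n:=\tfrac14\Delta^h,\qquad V_n:=\Delta^{\frac{4r}{4-Y}-\frac1Y}.
\]
Then $f_n(\tau)=\delta_n$ and $\int(f_n')^2=2$. Also $V_n\ge1$, since $r\le1/4$ and $Y<2$.

Call an index $i$ \emph{central} if $\tau\in[t_{i-1},t_i]$. Let $I_n$ be the set of noncentral $i$ for which $f_n$ does not vanish identically on $[t_{i-1},t_i]$. For all large $n$, we have $\delta_n\le1/4$, $\delta_n^2<\tau\wedge(1-\tau)$ and $|I_n|\le16M^2\Delta^{2r-1}$. For $i\in I_n$, put
\[
d_{n,i}:=R^{-2}\Delta^{-2/Y}\int_{t_{i-1}}^{t_i}f_n(t)\,dt\le2MR^{-2}\Delta^{1-2/Y+r}.
\]
By the definition of $r$,
\[
d_{n,i}V_n^{2Y-2}\le2MR^{-2}\Delta^{-1+r\frac{7Y-4}{4-Y}}=8MR^{-2}\epsilon_n,\qquad
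d_{n,i}^2V_n^{Y-4}\le4M^2R^{-4}\Delta^{1-2r}.
\]
We may therefore fix $R=R(M,Y)$ so large that Lemma~\ref{fake} applies and gives functions $\gamma_{n,i}$ with
\begin{equation}\label{hell}
\sum_{i\in I_n}\mathsf H^2\big(\nu_{\epsilon_n,\gamma_{n,i}},\ \nu_{\epsilon_n,0}*\mathcal N(0,d_{n,i})\big)\le CM^4R^{-4}\le\tfrac18 .
\end{equation}

The set $\mathcal U_n:=\bigcup_{i\in I_n}[t_{i-1},t_i]$ is compact, does not contain $\tau$, and lies within distance $\delta_n^2+\Delta_n$ of $\tau$. Hence we can choose large integers $n_1<n_2<\cdots$ for which the sets $\mathcal U_{n_k}$ are pairwise disjoint.

\medskip\noindent\textbf{b) The process.} Take the following independent objects: Brownian motions $W$ and $B$; a L\'evy process $J$ with $\EE e^{\ii uJ_t}=e^{-2t|u|^Y}$; fair coins $\vartheta_k\in\{0,1\}$; and uniform variables $U_{k,i}$ on $[0,1]$. The coins and the uniform variables are $\mathcal F_0$-measurable. Let
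\[
c_t:=2+B_{t\wedge T},\qquad T:=\inf\{t:|B_t|=1\}.
\]
Assumption~\ref{A1} holds with $\tilde\sigma_t=\one_{\{t<T\}}$ and $\rho=0$.

For $n=n_k$ and $i\in I_n$, set $S_{k,i}:=\Delta^{-1/Y}(J_{t_{i-1}+\Delta/2}-J_{t_{i-1}})$. Set $\varsigma_{k,i}:=1$ if $2U_{k,i}\le1+\vartheta_k\gamma_{n,i}(S_{k,i})$, and $\varsigma_{k,i}:=-1$ otherwise. Let $\mathsf T$ be the symmetric tent function of height $2$ supported on $[1/2,1]$, so that $\int\mathsf T=1/2$. Define
\[
\chi_t:=R\Big(1+\sum_k\sum_{i\in I_{n_k}}\epsilon_{n_k}\varsigma_{k,i}\,\mathsf T(n_kt-i+1)\Big)^{1/Y},\qquad
Z:=\int_0^\cdot\chi\,dJ,\qquad X:=\int_0^\cdot\sqrt c\,dW+Z .
\]

Each summand is continuous and adapted, because $\varsigma_{k,i}$ is known at the midpoint of its interval. So $\chi$ is predictable. The summands are supported on non-overlapping intervals and vanish at their endpoints. A summand at scale $\Delta$ is bounded by $\Delta^h/2$ and has Lipschitz constant $2\Delta^{h-1}$. It follows that
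\[
\tfrac12R^Y\le\chi_t^Y\le\tfrac32R^Y,\qquad|\chi_t^Y-\chi_s^Y|\le4R^Y|t-s|^h .
\]
Thus Assumption~\ref{A2} holds with $F=F^0$, $A''=0$, and $A^+=A^-$ a constant multiple of $\chi^Y$.

\medskip\noindent\textbf{c) Two nearly equal laws.} Fix $n=n_k$ and condition on $\vartheta_k=\vartheta$. For $i\in I_n$, the first half of $\Delta_iZ$ equals $R\Delta^{1/Y}S_{k,i}$. Given $S_{k,i}$ and $\varsigma_{k,i}$, the second half has characteristic function $\exp(-R^Y\Delta(1+\epsilon_n\varsigma_{k,i})|u|^Y)$. Hence the variables $\Delta_iZ/(R\Delta^{1/Y})$, $i\in I_n$, are independent, with laws $\nu_{\epsilon_n,\vartheta\gamma_{n,i}}$.

The vector $(\Delta_iZ)_{i\notin I_n}$ depends only on the increments of $J$ outside $\mathcal U_n$ and on the coins and uniform variables at the other scales. It is therefore independent of the preceding variables, and its law does not depend on $\vartheta$. Given $B$, the data $\Delta_iX$ are obtained by adding to the $\Delta_iZ$ independent centered Gaussian variables $g_i$ with variances $\int_{t_{i-1}}^{t_i}c_t\,dt$.

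Let $\Pi_\vartheta(\mathsf w)$ be the law of the data given $B=\mathsf w$ and $\vartheta_k=\vartheta$. Suppose that $\mathsf w$ belongs to $\mathcal A:=\{\sup_{t\le1}|\mathsf w_t|\le1/2\}$. Then neither $\mathsf w$ nor $\mathsf w+f_n$ reaches $\pm1$, so the corresponding variance paths differ by exactly $f_n$. We compare $\Pi_1(\mathsf w)$ with $\Pi_0(\mathsf w+f_n)$. In both cases the data are the same function of the independent components
\[
\Delta_iZ+g_i\ \ (i\in I_n),\qquad g_i\ \ (i\notin I_n),\qquad(\Delta_iZ)_{i\notin I_n}.
\]
For $i\in I_n$, the extra Gaussian variance under the second law is $R^2\Delta^{2/Y}d_{n,i}$. Convolution does not increase $\mathsf H$, so these components contribute at most \eqref{hell}. There are at most two central indices. For each of them, the two variances of $g_i$ have ratio $1+O(\delta_n)$, which contributes $O(\delta_n^2)$. All other components have identical laws.

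The quantity $\mathsf H^2$ is subadditive over products, and $\mathsf H$ dominates the total variation distance \cite[Section~2.4]{Ts}. Hence, for large $k$,
\begin{equation}\label{TV}
\|\Pi_1(\mathsf w)-\Pi_0(\mathsf w+f_n)\|_{TV}\le\big(\tfrac18+C\delta_n^2\big)^{1/2}\le\tfrac12,\qquad\mathsf w\in\mathcal A .
\end{equation}

\medskip\noindent\textbf{d) Conclusion.} For an estimator $\hat c$, let
\[
\mathsf e_\vartheta(\mathsf w):=\PP\big(|\hat c-c_\tau|\ge\delta_n/2\,\big|\,B=\mathsf w,\ \vartheta_k=\vartheta\big),\qquad
\pi:=\PP\big(|\hat c-c_\tau|\ge Mn^{-r}\big).
\]
Then $\EE\mathsf e_0(B)+\EE\mathsf e_1(B)=2\pi$. The values of $c_\tau$ under the two laws in \eqref{TV} differ by $\delta_n$. Therefore $\mathsf e_1(\mathsf w)+\mathsf e_0(\mathsf w+f_n)\ge1/2$ on $\mathcal A$.

By the Cameron--Martin theorem, the density of the law of $B+f_n$ with respect to that of $B$ has second moment $\exp\int(f_n')^2=e^2$. The Cauchy--Schwarz inequality gives $\EE\mathsf e_0(B+f_n)\le e\,(\EE\mathsf e_0(B))^{1/2}$. We conclude that
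\[
2\pi+e\sqrt{2\pi}\ge\tfrac12\,\PP(B\in\mathcal A)>0 .
\]
Hence $\pi$ is at least an absolute constant $\pi_*>0$ for all large $k$, uniformly in $\hat c$. This proves (b). \qed

\medskip
For Remark~\ref{quarter}, take $\chi\equiv1$ and $\delta_n=2Mn^{-1/4}$. The shift $f_n$ changes at most $16M^2\sqrt n$ Gaussian variances when $n$ is large, each at a cost $O(\delta_n^2)$. The total is $O(M^4)$. For small $M$, the bound $1/2$ in \eqref{TV} thus holds with $\Pi_1=\Pi_0$, and part d) is unchanged.

\begin{proof}[Proof of Corollary \ref{iff}]
Sufficiency is Theorem~\ref{main}. Suppose now that $Y\ge Y_h$, so that $h<1/4$. For the processes in Theorem~\ref{sharp}(b), the law of $Z^*:=\theta^{-1/2}Z_1+\theta^{1/2}Z_2$ does not depend on $M$. Choose $M$ such that $\PP(|Z^*|\ge M)<\pi_*$. If \eqref{CLT} held for the corresponding process, we would have $\limsup_n\PP(|\hat c_n-c_\tau|\ge Mn^{-1/4})<\pi_*$. Since $r\le1/4$, this contradicts Theorem~\ref{sharp}(b).
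\end{proof}

\section{Additional technical proofs}\label{ApB}

\subsection{Proof of Proposition \ref{prop}}\label{PfProp}

We may assume that $z$ is small, and we note that $q\le z^2$. Write $c^i:=c_{t_{i-1}}$ and $a^i:=a_{t_{i-1}}$. Let $a=a'+a''$ be the decomposition induced by $A=A'+A''$.

\medskip\noindent\textbf{a) Moment bounds.} By \eqref{symbol}, $\int(1-\cos vx)F_t(dx)\le Cv^y$ for $v\ge1$. Averaging over $v\in[u,2u]$ gives $\int(1\wedge u^2x^2)F_t(dx)\le Cu^y$. Since $y>1$, a dyadic decomposition then gives
\begin{equation}\label{tails}
F_t(|x|>1)\le C,\qquad\int_{|x|\le1/u}x^2F_t(dx)\le Cu^{y-2},\qquad\int_{1/u<|x|\le1}|x|F_t(dx)\le Cu^{y-1}.
\end{equation}

Fix $i$. For $s\in[0,\Delta]$, write
\[
x_s:=X_{t_{i-1}+s}-X_{t_{i-1}}=D_s+J_s+J^{\rm big}_s .
\]
Here $D$ collects the drift and Brownian terms of \eqref{model}, $J$ the compensated jumps of size at most one, and $J^{\rm big}$ the remaining jumps. Let $\omega(x):=x^2\wedge|x|$. For each $p\ge1$,
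\begin{equation}\label{mom}
\EE_{i-1}|D_s|^p\le C_p\Delta^{p/2},\quad\EE_{i-1}J_s^2\le C\Delta,\quad\PP_{i-1}(J^{\rm big}_s\ne0)\le C\Delta,\quad\EE_{i-1}\omega(uJ_s)\le Cq .
\end{equation}
To obtain the last bound, split $J$ at the jump size $1/u$ and use $\omega(x+x')\le4\omega(x)+4\omega(x')$. By \eqref{tails}, the second moment of $u$ times the first part and the first absolute moment of $u$ times the second part are both $O(q)$.

Since $|e^{\ii x}-1-\ii x|\le2\omega(x)$, we have
\[
e^{\ii ux_s}=e^{\ii uD_s}(1+\ii uJ_s)+O\big(\omega(uJ_s)+\one_{\{J_s^{\rm big}\ne0\}}\big).
\]
Expanding $e^{\ii uD_s}$ gives
\begin{equation}\label{poly}
e^{\ii ux_s}=1+\sum_{k=1}^3\pi_k(s)z^k+\mathcal R_s,\qquad
\pi_k(s):=\frac{\ii^k}{\Delta^{k/2}}\Big(\frac{D_s^k}{k!}+\frac{D_s^{k-1}J_s}{(k-1)!}\Big).
\end{equation}
The additional Taylor error is $O(|uD_s|^4+|uJ_s||uD_s|^3)$. By \eqref{mom} and the Cauchy--Schwarz inequality, $\EE_{i-1}|\pi_k(s)|\le C$ and $\EE_{i-1}|\mathcal R_s|\le C(z^4+q)$. The variables $\pi_k(s)$ do not depend on $u$.

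\medskip\noindent\textbf{b) One increment.} Let $\phi_i(s):=\EE_{i-1}e^{\ii ux_s}$ and $\psi^i:=\frac12c^iu^2+a^iu^y$. By It\^o's formula,
\[
\phi_i(s)=1-\int_0^s\EE_{i-1}\big[e^{\ii ux_v}\psi_{t_{i-1}+v}(u)\big]dv .
\]
In particular, $\phi_i(\Delta)=1+O(z^2)$. Variation of constants gives
\[
\phi_i(\Delta)=e^{-\Delta\psi^i}\Big(1-\int_0^\Delta e^{s\psi^i}\,\EE_{i-1}\big[e^{\ii ux_s}(\psi_{t_{i-1}+s}(u)-\psi^i)\big]ds\Big).
\]
By \eqref{symbol} and \eqref{L2}, the difference $\psi_{t_{i-1}+s}(u)-\psi^i$ equals $u^y(a'_{t_{i-1}+s}-a'_{t_{i-1}})$ plus a term whose conditional absolute mean is $O(u^2\sqrt\Delta+u^{4/3})=O(u^{4/3})$.

Next, $e^{s\psi^i}=1+\frac{s}{2\Delta}c^iz^2+O(z^4+q)$, and $|a'_{t_{i-1}+s}-a'_{t_{i-1}}|\le C\Delta^h$ pathwise. We insert \eqref{poly} and move the powers $z^4$ and $z^5$ into the remainder. This gives
\begin{equation}\label{onestep}
\phi_i(\Delta)=e^{-c^iz^2/2-qa^i}\big(1-qP_i(z)\big)+O(\mathsf r),\qquad\mathsf r:=\Delta^hq(z^4+q)+\Delta u^{4/3}.
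\end{equation}
Here $P_i$ is a polynomial of degree at most three. Its coefficients are $\mathcal F_{t_{i-1}}$-measurable, do not depend on $u$, and are bounded by $C\Delta^h$. Its constant term is
\[
P_i(0)=\frac1\Delta\int_{t_{i-1}}^{t_i}\EE_{i-1}[a'_s-a'_{t_{i-1}}]\,ds .
\]

Let $\bar P:=\sum_iw_iP_i$, and define the $\beta_{n,k}$ by $2\re\bar P(z)=\sum_k\beta_{n,k}z^k$ for real $z$. They vanish when $Y\le4/3$. By \eqref{L2},
\[
a^i+P_i(0)=\frac1\Delta\int_{t_{i-1}}^{t_i}\EE_{i-1}a_s\,ds+O(\sqrt\Delta).
\]
Removing the conditional expectations from the weighted sum of these terms changes it by a sum of martingale differences, whose variance is $O(\sum_iw_i^2)=O(1/m)$. This proves \eqref{alpha}.

\medskip\noindent\textbf{c) Averaging.} Let $\bar\varphi:=\sum_iw_i\phi_i(\Delta)$. From \eqref{onestep} and $q\le z^2$,
\[
e^{\bar c_nz^2/2}\phi_i(\Delta)=e^{-qa^i}-qP_i(z)-\tfrac12(c^i-\bar c_n)z^2+O\big(|c^i-\bar c_n|z^4+\mathsf r\big).
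\]
The third term has weighted sum zero. By \eqref{L2} and \eqref{weights}, $\sum_iw_i|c^i-\bar c_n|=O_P(\sqrt b)$. Since $E_n(q)=1+O(q)$, we obtain
\[
e^{\bar c_nz^2/2}\bar\varphi=E_n(q)\big(1-q\bar P(z)\big)+O_P\big(\sqrt b\,z^4+\mathsf r\big).
\]
Taking logarithms of moduli gives
\begin{equation}\label{biaspart}
-\frac2{z^2}\log|\bar\varphi|=\bar c_n-\frac2{z^2}\log|E_n(q)|+u^{y-2}\sum_{k=0}^3\beta_{n,k}z^k+O_P\Big(\sqrt b\,z^2+\frac{\mathsf r}{z^2}\Big).
\end{equation}
This remainder is the sum of the last three terms of \eqref{eta}.

\medskip\noindent\textbf{d) The sampling error.} Write $\hat\varphi=\hat\varphi_n(m,u)$. The difference $\hat\varphi-\bar\varphi$ is a weighted sum of martingale differences. Since $\EE_{i-1}|e^{\ii u\Delta_iX}-1|^2=2(1-\re\phi_i(\Delta))\le Cz^2$, it is $O_P(z/\sqrt m)$. As $\bar\varphi=1+O(z^2)$, the lower cutoff in \eqref{est} is inactive with probability tending to one, and
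\begin{equation}\label{loglin}
\log|\hat\varphi|-\log|\bar\varphi|=\re(\hat\varphi-\bar\varphi)+O_P\big(z^3/\sqrt m+z^2/m\big).
\end{equation}

Write $\cos(u\Delta_iX)=1-\frac12u^2c^i(\Delta_iW)^2+\mathcal R'_i$. The remainder has three parts.
\begin{itemize}
\item By \eqref{mom}, $\cos(u\Delta_iX)-\cos(uD_\Delta)$ has conditional second moment $O(q)$.
\item The term $\cos(uD_\Delta)-1+\frac12u^2D_\Delta^2$ has conditional second moment $O(z^8)$.
\item By the Burkholder--Davis--Gundy inequality, \eqref{L2} and $|\sqrt x-\sqrt{x'}|^2\le|x-x'|$, we have $\EE_{i-1}|D_\Delta-\sqrt{c^i}\Delta_iW|^4\le C\Delta^3$. Hence $u^2(D_\Delta^2-c^i(\Delta_iW)^2)$ has conditional second moment $O(z^4\sqrt\Delta)=O(q)$.
\end{itemize}
Thus $\EE_{i-1}|\mathcal R'_i|^2\le C(z^8+q)$, and
\[
\re(\hat\varphi-\bar\varphi)=-\tfrac12z^2\xi_n+O_P\big((z^4+\sqrt q)/\sqrt m\big).
\]
We substitute this into \eqref{loglin}, multiply by $-2/z^2$, and add \eqref{biaspart}. Since $\sqrt q/z^2=(\Delta u^{4-y})^{-1/2}$, the result is \eqref{exp}. \qed

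\subsection{Proof of Lemma \ref{oracle}}\label{PfOracle}

We have $\bar c_n-c_\tau=\int_0^1L_n(s)\,dc_s$, where
\[
L_n(s):=\sum_iw_i\big(\one_{\{\tau<s\le t_{i-1}\}}-\one_{\{t_{i-1}<s\le\tau\}}\big).
\]
By \eqref{weights}, $\int|L_n|\le Cb$ and $|L_n(\tau+bx)|\le C(1\wedge|x|^{-1})$. Also, $L_n(\tau+bx)\to L(x)$ for $x\ne0$, so this convergence holds in $L^2(dx)$.

The drift of $c$ contributes $O(\sqrt b)$ to $b^{-1/2}(\bar c_n-c_\tau)$. The jumps with $H\le\epsilon$ contribute a term with second moment at most $C\int_{H\le\epsilon}H^2d\mathfrak l$. Those with $H>\epsilon$ contribute a term with absolute mean at most $C_\epsilon\sqrt b$. Letting $n\to\infty$ and then $\epsilon\to0$ shows that only the Brownian part of $c$ remains.

Fix $v_1,v_2\in\R$. It follows that $v_1\sqrt m\,\xi_n+v_2b^{-1/2}(\bar c_n-c_\tau)=N^n_1+o_P(1)$, where $N^n:=\int G^n\,dW+\int\tilde G^n\,dB$ and, for $s\in(t_{i-1},t_i]$,
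\[
G^n_s:=2v_1\sqrt m\,w_ic_{t_{i-1}}\frac{W_s-W_{t_{i-1}}}{\Delta},\qquad\tilde G^n_s:=v_2b^{-1/2}L_n(s)\tilde\sigma_{s-} .
\]

We compute the limit of $\langle N^n\rangle_1$. The integral $\int_0^1(G^n)^2$ differs from $2v_1^2m\sum_iw_i^2c_{t_{i-1}}^2$ by a sum of martingale differences with variance $O(1/m)$. It therefore tends to $2v_1^2c_\tau^2\|K\|_2^2$ in probability. By dominated convergence,
\[
\int_0^1(\tilde G^n)^2\to v_2^2\Big(\tilde\sigma_{\tau-}^2\int_{-\infty}^0L^2+\tilde\sigma_\tau^2\int_0^\infty L^2\Big).
\]
In the cross term $\int G^n\tilde G^n\rho\,ds$, replace $\tilde\sigma_{s-}\rho_s$ by $\tilde\sigma_{t_{i-1}}\rho_{t_{i-1}}$ on each $(t_{i-1},t_i]$. The error is $o_P(1)$, by the Cauchy--Schwarz inequality and dominated convergence, because $\tilde\sigma\rho$ has one-sided limits at $\tau$. What remains is a sum of martingale differences with $L^2$ norms $O(w_i)$, which is $o_P(1)$. Thus $\langle N^n\rangle_1$ converges in probability to a bounded variable $\mathcal V$. Where $\tilde\sigma$ is continuous at $\tau$, $\mathcal V$ is the conditional variance of $v_1Z_1+v_2Z_2$. The bounds on $w_i$ and $L_n$ also give $\EE\int_{|s-\tau|>\epsilon}d\langle N^n\rangle_s\to0$ for each $\epsilon>0$.

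We finish with an exponential martingale argument, like the one used for the stable CLT in \cite{BFZ}. Stop $N^n$ when its bracket reaches a constant larger than $\|\mathcal V\|_\infty$. This changes $N^n_1$ with probability tending to zero, and it makes $\mathcal E^n:=\exp(\ii N^n+\frac12\langle N^n\rangle)$ a uniformly bounded martingale.

Let $\Xi$ be a bounded random variable, let $M_t:=\EE[\Xi e^{-\mathcal V/2}\,|\,\mathcal F_t]$, and let $M^c$ be its continuous martingale part. Then
\[
\EE[\Xi e^{-\mathcal V/2}\mathcal E^n_1]=\EE[\Xi e^{-\mathcal V/2}]+\EE\langle M^c,\mathcal E^n\rangle_1 .
\]
By the Kunita--Watanabe and Cauchy--Schwarz inequalities, the modulus of the last term is at most
\[
C\Big(\EE\int_{|s-\tau|\le\epsilon}d\langle M^c\rangle_s\Big)^{1/2}+C\Big(\EE\int_{|s-\tau|>\epsilon}d\langle N^n\rangle_s\Big)^{1/2}.
\]
This vanishes as $n\to\infty$ and then $\epsilon\to0$. Since $\langle N^n\rangle_1\to\mathcal V$ boundedly in probability, we obtain $\EE[\Xi e^{\ii N^n_1}]\to\EE[\Xi e^{-\mathcal V/2}]$. As $\Xi$, $v_1$ and $v_2$ are arbitrary, this is the stable convergence claimed. \qed

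\subsection{Proof of Lemma \ref{extra}}\label{PfExtra}

Let $\bar e:=\max_j|e_j|$, $c_*:=(2^{1/3}-1)^3$ and $\lambda\in[2^{-2/3},1]$. Since $2^k\lambda\ge2^{1/3}$ for $k\ge1$,
\[
|Q_\lambda(\lambda_0)|\ge c_*|\lambda-\lambda_0|,\qquad|Q_\lambda(1)|\ge c_*(1-\lambda),\qquad|Q_\lambda(2^k\lambda_0)|\le C|\lambda-\lambda_0|\quad(0\le k\le3).
\]
Substituting the $f_j$ into \eqref{T} gives
\[
G_f(\lambda)=\sum_{k=0}^3p_k(2^k\lambda_0-1)Q_\lambda(2^k\lambda_0)+O(\bar e).
\]
Hence $|G_f(\lambda_0)|\le C\bar e$. If $\kappa_0$ is small enough, we also have
\[
|G_f(\lambda)|\ge\tfrac12c_*(1-\lambda_0)\,|p_0|\,|\lambda-\lambda_0|-C\bar e .
\]
The point $\lambda_0$ is admissible in the minimization, so $|G_f(\hat\lambda)|\le|G_f(\lambda_0)|$. Therefore $|p_0||\hat\lambda-\lambda_0|\le C\bar e$, and
\[
\sum_{j=0}^4Q_{\hat\lambda,j}f_j=xQ_{\hat\lambda}(1)+\sum_{k=0}^3p_kQ_{\hat\lambda}(2^k\lambda_0)+O(\bar e)=xQ_{\hat\lambda}(1)+O(\bar e).
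\]
It remains to divide by $Q_{\hat\lambda}(1)$, whose modulus is at least $c_*\varepsilon$. \qed

\subsection{Proof of Lemma \ref{fake}}\label{PfFake}

All constants in this proof depend only on $Y$. The density $\mathsf s$ of $S$ is continuous and positive, and it has tails of order $|x|^{-1-Y}$ \cite[Section~14]{Sa}. Hence $\mathsf s(x)\ge C^{-1}(1+|x|)^{-1-Y}$. Both variables $(1\pm\epsilon)^{1/Y}S'$ have densities bounded below on $[-1,1]$, uniformly in $\epsilon$. So, for any $\gamma$, the density of $\nu_{\epsilon,\gamma}$ is also at least $C^{-1}(1+|x|)^{-1-Y}$.

Write $g:=\gamma\mathsf s$ and $\hat g(u):=\int e^{\ii ux}g(x)\,dx$. Because $\varsigma=\pm1$, the characteristic function of $\nu_{\epsilon,\gamma}$ is exactly affine in $g$. It equals
\begin{equation}\label{affine}
\Phi(u)-e^{-|u|^Y}\sinh(\epsilon|u|^Y)\,\hat g(u),\qquad\text{where}\quad\Phi(u):=e^{-2|u|^Y}\cosh(\epsilon|u|^Y).
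\end{equation}
Let $\Theta:\R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$, and equal to $0$ outside $[-2,2]$. We define $g$ through
\begin{equation}\label{ghat}
\hat g(u):=e^{-|u|^Y}\coth(\epsilon|u|^Y)\big(1-e^{-du^2/2}\big)\big(1-\Theta(Vu)\big).
\end{equation}
This is a real, even Schwartz function, so $g$ is real and integrable.

\medskip\noindent\textbf{a) The choice is admissible.} We must show that $|g|\le\mathsf s$. With $h_1(x):=x\coth x$ and $h_2(x):=(1-e^{-x/2})/x$,
\[
\hat g(u)=\frac d\epsilon\,|u|^{2-Y}e^{-|u|^Y}h_1(\epsilon|u|^Y)\,h_2(du^2)\,\big(1-\Theta(Vu)\big).
\]
For $x>0$ and $k\le3$, we have $|(x\partial_x)^kh_1(x)|\le C(1+x)$ and $|(x\partial_x)^kh_2(x)|\le C$. On the support of $\hat g$, we have $|u|\ge1/V$, and so $|u|^{2-Y}\le V^{2Y-2}|u|^Y$. The Leibniz rule and the hypothesis on $d$ give
\[
|\hat g^{(k)}(u)|\le C\kappa\,|u|^{Y-k}e^{-|u|^Y/2},\qquad 0\le k\le3 .
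\]
Fourier inversion yields $|g|\le C\kappa$. For $|x|\ge1$, split the inversion integral using $\Theta(xu)$ and $1-\Theta(xu)$, and integrate the second part by parts three times. This gives
\[
|g(x)|\le C\kappa\int_0^{2/|x|}u^Y\,du+\frac{C\kappa}{|x|^3}\int_{1/|x|}^\infty u^{Y-3}\,du\le C\kappa\,|x|^{-1-Y}.
\]
For $\kappa$ small enough, $\gamma:=g/\mathsf s$ therefore takes values in $[-1,1]$.

\medskip\noindent\textbf{b) The distance.} Let $\ell$ be the density of $\nu_{\epsilon,\gamma}$ minus that of $\nu_{\epsilon,0}*\mathcal N(0,d)$. The latter law has characteristic function $\Phi(u)e^{-du^2/2}$. By \eqref{affine} and \eqref{ghat},
\[
\hat\ell(u)=\Phi(u)\big(1-e^{-du^2/2}\big)\Theta(Vu).
\]
This function is supported in $|u|\le2/V$, and $|\hat\ell^{(k)}(u)|\le Cd|u|^{2-k}$ for $u\ne0$ and $k=0,1,2$. In particular, it is continuously differentiable and has a bounded weak second derivative. Plancherel's theorem gives
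\[
\int\big(1+x^4/V^4\big)\,\ell(x)^2\,dx\le Cd^2V^{-5}.
\]
Finally, $(1+|x|)^{1+Y}\le CV^{1+Y}(1+x^4/V^4)$, because $V\ge1$. Using the lower bound on the density of $\nu_{\epsilon,\gamma}$, we conclude that
\[
\mathsf H^2\big(\nu_{\epsilon,\gamma},\ \nu_{\epsilon,0}*\mathcal N(0,d)\big)\le C\int(1+|x|)^{1+Y}\ell(x)^2\,dx\le Cd^2V^{Y-4}. \qed
\]

\subsection{Proof of Corollary \ref{cor}}\label{PfCor}

We check Assumptions \ref{A1} and \ref{A2} with $h=1/4$, for which $Y_h=2$. The constants below are locally bounded processes.

In \cite{BFZ}, the Brownian coefficient $\sigma$ is c\`adl\`ag and $c=\sigma^2>0$. We absorb its sign into $W$. The new correlation $\rho$ still has one-sided limits at $\tau$, since $c_{\tau-}=c_\tau>0$ a.s. The remaining conditions on $c$ are part of their assumptions.

The term $\int\chi\,dJ$ contributes $\psi_J(u\chi_t)$ to the exponent $\psi_t(u)$, where $\psi_J$ is the L\'evy exponent of $J$. The jump process of finite variation, say $X^{\rm fv}$, satisfies a local bound on the compensator density of $\sum1\wedge|\Delta X^{\rm fv}|$. Since $|e^{\ii u(x+x')}-e^{\ii ux}|\le2\wedge u|x'|$, it changes $\psi_t(u)$ by $O(u)$, whether or not it jumps together with $J$. For the same reason, the drift in \eqref{model} remains locally bounded.

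If $Y\le4/3$, boundedness of $\mathsf q$ gives $\psi_J(v)=O(1+|v|^{4/3})$, and Assumption~\ref{A2} holds with $A=0$.

If $Y>4/3$, the conditions on $\mathsf q$ imply that $\int(|x|^{4/3}\wedge1)|\mathsf q(x)-1||x|^{-1-Y}dx<\infty$. Hence $\psi_J(v)$ differs from the stable exponent, which corresponds to $\mathsf q\equiv1$, by $O(1+|v|^{4/3})$. Point 1 of Assumption~\ref{A2} thus holds with
\[
A^\pm_t=C_\pm(\chi_t\vee0)^Y+C_\mp\big((-\chi_t)\vee0\big)^Y .
\]
This is a locally Lipschitz function of $\chi_t$. The paths of $\chi$ are H\"older continuous of every order below $1/2$. Their $\frac14$-H\"older seminorm on $[0,t]$ is finite, adapted and left-continuous in $t$, so it is locally bounded. This gives point 2 with $A''=0$. Point 3 follows from the continuity of $\chi$ and from $\chi_\tau\ne0$. Theorem~\ref{main} now applies. \qed

\end{document}
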